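# A kernel-based Newton algorithm with a cube-root iteration bound for Schatten norm minimization and for symmetric cone optimization at moderate accuracy

Claude

*Autonomous unpublished manuscript*

MSC 2020 Classifications: Primary 90C25, 90C22; Secondary 90C51, 17C55.

Keywords and phrases: Symmetric cone optimization, Kernel functions, Euclidean Jordan algebra, Schatten norms, Iteration complexity.

**Abstract** We propose a Newton algorithm, based on hyperbolic cosine and power kernel functions, for minimizing a Schatten $p$-norm over an $m$-dimensional affine subspace of a Euclidean Jordan algebra of rank $r$. Up to logarithmic factors, it reaches relative accuracy $\epsilon$ after $\min\{r,m\}^{1/3}\epsilon^{-2/3}$ Newton systems for the spectral norm, and after $r^{1/3}\epsilon^{-2/3}$ for the nuclear norm. For $1<p<\infty$ and $q=\max\{p,\frac p{p-1}\}$, it needs $\mathcal O\big(q^{2/3}r^{\frac{q-2}{3q-2}}\log^2\frac{qr}{\epsilon}\big)$ Newton systems. We also treat any symmetric cone optimization problem for which a bound on the eigenvalues of a complementary optimal pair is known. Its infeasibility and duality gap are reduced by a factor of order $\epsilon$ with $r^{1/3}\epsilon^{-2/3}$ Newton systems, up to logarithmic factors. This is below the $\sqrt r$ of interior-point methods when $\epsilon\ge r^{-\gamma}$ for a fixed $\gamma<1/4$. Bounds of this type were known for vector problems. We prove that the Hessian stability used there deteriorates by a factor of order $\sqrt r$, up to a logarithm, for every convex smoothing of the matrix spectral norm. Stability along lines survives, and we show that it suffices.

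## 1 Introduction

Symmetric cone optimization (SCO) unifies linear, second-order cone and semidefinite optimization (LO, SOCO and SDO). The work of a second-order method for SCO is usually measured by the number of Newton systems it solves. For a cone of rank $r$, interior-point methods (IPMs) need $\mathcal O(\sqrt r\log\frac r\epsilon)$ of them [24].

Kernel functions (KFs) were introduced to bring large-update IPMs close to this bound. Peng, Roos and Terlaky [25] and Bai, El Ghami and Roos [4] developed the approach, and Vieira [30] carried it over to SCO. Guerdouh and Chikouche [14] obtained $\mathcal O(\sqrt r\log r\log\frac r\epsilon)$ iterations for SCO with a KF built from the hyperbolic cosine. None of these bounds goes below $\sqrt r$. Lee and Sidford [19] for LO, and Song and Zhang [27] for SDO, change the barrier, but the iteration count remains the square root of its parameter.

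We ask whether a suitable KF can break the square root on general symmetric cones. The basic test problem is
$$(N_p)\qquad \min\{\|x\|_p:\ x\in\mathcal M\},$$
where $\mathcal M$ is an affine subspace of dimension $m$ of a Euclidean Jordan algebra (EJA), and $\|x\|_p$ is the $\ell_p$-norm of the eigenvalues of $x$. It includes spectral norm approximation and nuclear norm minimization of matrices. For $p\in\{1,\infty\}$ it is an SCO problem of rank $2r$. Conversely, the optimality conditions of an SCO problem with a bounded solution can be written as $(N_\infty)$.

For vectors, the square root has been broken. The exponent $1/3$ goes back to Christiano et al. [10] and Chin et al. [9]. For finite $p$, Bubeck et al. [6] went below the square root at high accuracy, and Adil et al. [1] reached the exponent $\frac{p-2}{3p-2}$. Carmon et al. [8] obtained $r^{1/3}\epsilon^{-2/3}$ for $\ell_\infty$-regression by accelerating a ball optimization oracle. Jambulapati, Liu and Sidford [17] replaced $r$ by $m$, and Manoj and Patel [21] treated groups of Euclidean norms, which is an SOCO setting. We know of no such bounds for SDO.

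There is an obstacle. The method of [8] uses a smoothing of the norm whose Hessian is nearly constant on balls of a certain radius. On the orthant, an error $\delta$ allows a radius of order $\delta/\log r$. We prove that for matrices of large order $r$, the radius is $\mathcal O(\delta/\sqrt r)$ for every convex smoothing (Proposition 3.4). This turns $r^{1/3}$ into $r^{2/3}$. We therefore control the Hessian only in the direction of motion, and show that this weaker property holds in every EJA for the KFs
$$\psi(t)=2\cosh t\qquad\text{and}\qquad \psi(t)=|t|^p,\quad p\ge2 .$$
The resulting bounds are listed in Table 1. They do not depend on any condition number.

Table 1: Newton systems needed for relative accuracy $\epsilon\in(0,1)$ in $(N_p)$.

| Norm | Bound | Result |
|---|---|---|
| $p=\infty$ | $\mathcal O\big(\min\{r,m\}^{1/3}\epsilon^{-2/3}\log^3\frac{2r}\epsilon\big)$ | Theorem 4.4 |
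| $1<p<\infty$, $q=\max\{p,\frac p{p-1}\}$ | $\mathcal O\big(q^{2/3}r^{\frac{q-2}{3q-2}}\log^2\frac{qr}\epsilon\big)$ | Theorems 4.5, 4.6 |
| $p=1$ | $\mathcal O\big(r^{1/3}\epsilon^{-2/3}\log^3\frac{2r}\epsilon\big)$ | Theorem 4.6 |

The second line is a high-accuracy bound, and its exponent is below $1/3$ for every $p$. Even for vectors, the earlier high-accuracy bounds with this exponent that we know of grow at least linearly in $q$.

Several ingredients are borrowed. Conditions along lines were used for Newton's method by Bach [3] and by Karimireddy, Stich and Jaggi [18]. Our outer iteration is the acceleration of Monteiro and Svaiter [23], with the damping of Carmon et al. [7]. The doubling of $p$ is taken from Adil and Sachdeva [2]. Our KFs are finite on $\mathbb R$, and the iterates need not stay in a cone, so the algorithm is not an IPM.

Section 2 contains the preliminaries and the algorithm. Section 3 studies the KFs, and Section 4 derives the iteration bounds. General SCO problems are treated in Section 5, and Section 6 concludes.

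## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We follow [12]. Let $(\mathcal J,\circ)$ be an EJA of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $x\preceq y$ if $y-x\in\mathcal K$. Each $x$ has a spectral decomposition $x=\sum_i\lambda_i(x)c_i$, where $c_1,\dots,c_r$ is a Jordan frame. We put $\|x\|_p=\|\lambda(x)\|_p$, and $\|x\|=\|x\|_2$ is the Frobenius norm. Thus
$$\|x\|_{p'}\le\|x\|_p\le r^{1/p-1/p'}\|x\|_{p'},\qquad 1\le p\le p'\le\infty. \tag{2.1}$$

A KF $\psi$ defines the function $\Psi(x)=\operatorname{tr}\psi(x)=\sum_i\psi(\lambda_i(x))$.

**Lemma 2.1** ([29]). *If $\psi\in C^2(\mathbb R)$, then $\Psi$ is $C^2$, $\nabla\Psi(x)=\sum_i\psi'(\lambda_i(x))c_i$, and*
$$\Psi''(x)[h,h]=\sum_{i\le j}\psi''_{ij}\,\|h_{ij}\|^2 . \tag{2.2}$$
*Here $h=\sum_{i\le j}h_{ij}$ is the Peirce decomposition in the frame of $x$. The number $\psi''_{ij}$ is the mean value of $\psi''$ between $\lambda_i(x)$ and $\lambda_j(x)$, or its value there if they coincide.*

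Let $\mathbb S^r$ denote the real symmetric matrices of order $r$. The theorem of Helton and Vinnikov [16], in the form given in [20], applies to the hyperbolic polynomial $(\alpha,s,t)\mapsto\det(\alpha e+sx+th)$ and gives the next lemma.

**Lemma 2.2.** *For any $x,h\in\mathcal J$ there are $X,H\in\mathbb S^r$ such that $sx+th$ and $sX+tH$ have the same eigenvalues for all $s,t\in\mathbb R$.*

Hence the triangle and Hölder inequalities for Schatten norms hold in $\mathcal J$. So does the Clarkson–McCarthy inequality [22]:
$$\Big\|\frac{x+y}2\Big\|_p^p+\Big\|\frac{x-y}2\Big\|_p^p\le\frac{\|x\|_p^p+\|y\|_p^p}2,\qquad 2\le p<\infty. \tag{2.3}$$

### 2.2 The generic algorithm

Let $\mathcal M=c+\mathcal L$, where $\mathcal L$ is a subspace of dimension $m\ge1$. Solving a *Newton system* means minimizing a strictly convex quadratic function over the direction space of the affine set at hand. Our quadratic forms are sums of a form (2.2), a form $\langle w,h^2\rangle$ and a rank-one term. If $\mathcal L$ is the range of $A^T$, this is a positive definite $m\times m$ system with a matrix $A\mathcal HA^T$, as in an IPM. We count each factorization of such a matrix as one Newton system. We work in exact arithmetic and use $\mathcal O(1)$ spectral decompositions per system.

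Equip $\mathcal L$ with an inner product $(\cdot,\cdot)$ and its norm $|\cdot|$. Gradients of functions on $\mathcal M$ refer to this inner product.

**Definition 2.3.** Let $\rho,\xi>0$. A convex $C^2$ function $F$ on $\mathcal M$ is *$(\rho,\xi)$-stable along lines* if
$$F''(x+h)[h,h]+\xi|h|^2\le6\big(F''(x)[h,h]+\xi|h|^2\big)$$
for all $x\in\mathcal M$ and all $h\in\mathcal L$ with $|h|\le\rho$. It is *$L$-smooth* if $F''(x)[h,h]\le L|h|^2$ for all $x$ and $h$.

The stability inequality remains true when $\xi$ is increased. For a center $z\in\mathcal M$ and $\nu\ge\xi$, put
$$G_\nu(y)=F(y)+\frac\nu2|y-z|^2 .$$
A *damped Newton step* for $G_\nu$ replaces $y$ by $y+\frac16d$, where $d=-\nabla^2G_\nu(y)^{-1}\nabla G_\nu(y)$.

**Algorithm 1: Outer iterations**

> **Input:** $x^0\in\mathcal M$, a gap bound $\Delta>0$, a radius $R>0$, a parameter $T\ge1$.
>
> $\rho:=RT^{-3/2}$; $\xi:=T^2\Delta/R^2$; $B_0:=R^2/(2\Delta)$; $B:=B_0$; $x:=x^0$; $v:=x^0$.
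>
> **while** $B<4B_0$ **do**
> 1. Let $a>0$ solve $\xi a^2=B+a$, and put $z:=(Bx+av)/(B+a)$.
> 2. Obtain $(y,\nu)$ from Algorithm 2 with center $z$, and put $\gamma:=\xi/\nu$.
> 3. $x:=\big((1-\gamma)Bx+\gamma(B+a)y\big)/(B+\gamma a)$.
> 4. $v:=v-\gamma a\nabla F(y)$; $B:=B+\gamma a$.
>
> **Output:** $x$.

**Algorithm 2: Inner iterations**

> **Input:** $z,\rho,\xi$.
>
> Let $j\ge0$ be the least integer with $2^j\xi\rho\ge10|\nabla F(z)|$. Put $\nu:=2^j\xi$ and $y:=z$.
>
> **while** $\nu>\xi$ and $|y-z|\le\rho/2$ **do** $\nu:=\nu/2$, and take $166$ damped Newton steps for $G_\nu$.
>
> **while** $|\nabla G_\nu(y)|>\frac\nu2|y-z|$ **do** take a damped Newton step for $G_\nu$.
>
> **Output:** $(y,\nu)$.

## 3 The kernel functions and their properties

For $\mu>0$, the hyperbolic KF gives the function
$$\Phi_\mu(x)=\mu\log\operatorname{tr}\big(2\cosh(x/\mu)\big),$$
which satisfies
$$\|x\|_\infty\le\Phi_\mu(x)\le\|x\|_\infty+\mu\log2r. \tag{3.1}$$

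**Lemma 3.1.** *Suppose that $\|h\|_\infty\le|h|$ on $\mathcal L$. Then $\Phi_\mu$ is convex, $\frac1\mu$-smooth, and $(\frac\mu2,\xi)$-stable along lines for every $\xi>0$.*

*Proof.* We use Stahl's theorem [28]. For $X,H\in\mathbb S^r$, there is a positive measure on $[\lambda_{\min}(H),\lambda_{\max}(H)]$ whose moment generating function is $t\mapsto\operatorname{tr}\exp(X+tH)$. The theorem is usually stated for semidefinite $H$, and adding a multiple of the identity gives this form.

By Lemma 2.2, applied to both exponentials in $2\cosh$, we get
$$\varphi(t):=\Phi_\mu(x+th)=\mu\log\int\exp(ts)\,d\pi(s),$$
where $\pi$ is a positive measure on $[-\tau,\tau]$ and $\tau=\|h\|_\infty/\mu$. So $\varphi''/\mu$ and $\varphi'''/\mu$ are the variance and the third central moment of a probability measure on $[-\tau,\tau]$. Hence $0\le\varphi''\le\mu\tau^2\le|h|^2/\mu$ and $|\varphi'''|\le2\tau\varphi''$. If $|h|\le\mu/2$, then $\varphi''(1)\le\exp(1)\varphi''(0)$. □

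The next lemma transfers stability from a general KF to $\mathcal J$. Heinävaara's joint spectral measures [15] give another route to inequalities of this kind. The proof below uses only divided differences.

**Lemma 3.2.** *Let $\psi\in C^2(\mathbb R)$ be convex, and let $\log\max\{\psi'',\xi\}$ be Lipschitz with constant $\frac1{6\rho}$. Then $\Psi$ is $(\rho,\xi)$-stable along lines in the Frobenius norm.*

*Proof.* Fix $x$ and $h$. For a positive continuous function $u$, choose $U$ with $U''=u$, and put $Q_u(t)=\frac{d^2}{dt^2}\operatorname{tr}U(x+th)$. We claim that if $\log u$ is $M$-Lipschitz, then
$$Q_u(1)\le\exp(6M\|h\|)\,Q_u(0). \tag{3.2}$$
By (2.2) and mollification of $\log u$, we may assume that $u$ is smooth. By Lemma 2.2, we may replace $x,h$ by matrices $X,H$.

Work in an eigenbasis of $X+tH$. Let $u_{ij}$ be the mean value of $u$ between the eigenvalues $\lambda_i$ and $\lambda_j$. The Daleckii–Krein formulas [5] give
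$$Q_u=\sum_{i,j}u_{ij}H_{ij}^2,\qquad Q_u'=2\sum_{i,j,k}U'[\lambda_i,\lambda_j,\lambda_k]\,H_{ij}H_{jk}H_{ki},$$
where the brackets denote a second divided difference.

Suppose that $\lambda_i\le\lambda_j\le\lambda_k$ and $\lambda_i<\lambda_k$. Then
$$U'[\lambda_i,\lambda_j,\lambda_k]=\frac1{\lambda_k-\lambda_i}\int_{\lambda_i}^{\lambda_k}\chi(s)u'(s)\,ds,$$
where $\chi$ is the hat function with peak value $1$ at $\lambda_j$. Since $|u'|\le Mu$, the absolute value of this expression is at most $Mu_{ik}$. The same bound holds when the three eigenvalues coincide. Moreover, $u_{ik}$ is a weighted mean of $u_{ij}$ and $u_{jk}$, so it does not exceed the larger of the two. Therefore, in any order of the indices,
$$|U'[\lambda_i,\lambda_j,\lambda_k]|\le M\big(\sqrt{u_{ij}u_{jk}}+\sqrt{u_{jk}u_{ki}}+\sqrt{u_{ki}u_{ij}}\big).$$
Put $K_{ij}=\sqrt{u_{ij}}\,|H_{ij}|$ and $N_{ij}=|H_{ij}|$. Then
$$|Q_u'|\le6M\operatorname{tr}(K^2N)\le6M\|K\|^2\|N\|=6M\|h\|\,Q_u,$$
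which proves (3.2).

Now take $u=\max\{\psi'',\xi\}$, so that $u\le\psi''+\xi\le2u$. By (2.2),
$$Q_u(t)\le\Psi''(x+th)[h,h]+\xi\|h\|^2\le2Q_u(t).$$
For $\|h\|\le\rho$, the result follows from (3.2), because $2\exp(1)<6$. □

For $p\ge2$, define the truncated power KF by
$$\psi_p(0)=\psi_p'(0)=0,\qquad\psi_p''(t)=p(p-1)\min\{|t|,1\}^{p-2},$$
and let $\Psi_p=\operatorname{tr}\psi_p$. We have $\psi_p(t)=|t|^p$ on $[-1,1]$, and $\psi_p>1$ outside this interval. Hence $\Psi_p(x)=\|x\|_p^p$ whenever either side is at most $1$.

**Corollary 3.3.** *In the Frobenius norm, $\Psi_p$ is $p^2$-smooth. It is $(\rho,\xi)$-stable along lines if $\xi\ge p^2(6p\rho)^{p-2}$.*

*Proof.* Smoothness follows from (2.2). If $\psi_p''(t)>\xi$, then $|t|>6p\rho$. At such points the slope of $\log\psi_p''$ is at most $(p-2)/|t|\le1/(6\rho)$ in absolute value. Apply Lemma 3.2. □

We now show that the restriction to lines cannot be removed.

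**Proposition 3.4.** *Let $\delta,\rho>0$, and let $\Phi$ be a convex $C^2$ function on $\mathbb S^r$ with $|\Phi(X)-\|X\|_\infty|\le\delta$ for all $X$. Suppose that $\Phi''(Y)[H,H]\le6\,\Phi''(X)[H,H]$ for all $H$ whenever $\|X-Y\|\le\rho$. Then*
$$1+\frac{24\delta}\rho\ge\frac{\sqrt{r-1}}6 .$$

*Proof.* Averaging over orthogonal conjugations preserves the hypotheses, so we may assume that $\Phi$ is invariant. Put $f(x)=\Phi(\operatorname{Diag}x)$ and $\tau=8\delta$. Subscripts on $f$ denote partial derivatives. Consider the box of points $x$ with $x_1=4\tau$ and $x_j\in[\tau,3\tau]$ for $j\ge2$. On this box, convexity gives, for $j\ge2$,
$$f_1(x)\ge\frac{f(x)-f(x-\tau e_1)}\tau\ge\frac34,\qquad f_j(x)\le\frac{f(x+\tau e_j)-f(x)}\tau\le\frac14 .$$

Fix $j\ge2$. Let $X=\operatorname{Diag}x$, $\ell=x_1-x_j\in[\tau,3\tau]$ and $S=E_{1j}+E_{j1}$, where the $E_{ik}$ are the matrix units. Let $O_\theta$ be the rotation by $\theta$ in the $(1,j)$-plane. Differentiating $\Phi(O_\theta XO_\theta^T)=\Phi(X)$ twice at $\theta=0$ gives
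$$\Phi''(X)[S,S]=\frac{2(f_1-f_j)}\ell\ge\frac1{3\tau}.$$

Choose $\theta$ with $\sin\theta=\big(\sqrt2(1+3\tau/\rho)\big)^{-1}$. Then $\|O_\theta XO_\theta^T-X\|=\sqrt2\,\ell\sin\theta\le\rho$. Also, $O_\theta^TE_{jj}O_\theta=D\pm\sin\theta\cos\theta\,S$ with $D$ diagonal. Changing the sign of the $j$-th coordinate fixes $X$ and $D$ and reverses $S$, so $\Phi''(X)[D,S]=0$. By stability, invariance and convexity,
$$6f_{jj}(x)\ge\Phi''(O_\theta XO_\theta^T)[E_{jj},E_{jj}]\ge\sin^2\theta\cos^2\theta\;\Phi''(X)[S,S]\ge\frac1{12\tau(1+3\tau/\rho)^2}.$$

Start at the center of the box, and move the coordinates $2,\dots,r$ one at a time by independent random amounts $\pm\tau$. Each move increases the expected value of $f$ by at least $\tau/\big(144(1+3\tau/\rho)^2\big)$. Since $\|x\|_\infty$ is constant on the box, the total increase is at most $2\delta=\tau/4$. Thus $(1+3\tau/\rho)^2\ge(r-1)/36$. □

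The last lemma of this section provides a norm whose distortion depends on $m$, and only logarithmically on $r$. It plays the role of the approximate Lewis weights in [11, 17].

**Lemma 3.5.** *Let $N=\lceil\log_22r\rceil$. With $N$ Newton systems one can compute $w$ in the interior of $\mathcal K$ such that the norm $|h|=\sqrt{2\langle w,h^2\rangle}$ satisfies*
$$\|h\|_\infty\le|h|\le\sqrt{2mN}\,\|h\|_\infty,\qquad h\in\mathcal L .$$

*Proof.* For $w$ in the interior of $\mathcal K$, let $b_1,\dots,b_m$ be a basis of $\mathcal L$ that is orthonormal for $\langle w,h\circ h'\rangle$. It is obtained from one factorization. The element $\sigma(w)=\sum_ib_i^2$ does not depend on the choice of this basis. We have
$$\langle w,\sigma(w)\rangle=m,\qquad h^2\preceq\langle w,h^2\rangle\,\sigma(w)\quad(h\in\mathcal L),\qquad w\preceq w'\Rightarrow\sigma(w')\preceq\sigma(w). \tag{3.3}$$
For the second relation, take $b_1$ parallel to $h$. For the third, take the basis orthogonal for $w'$ as well. Then $\sigma(w')=\sum_ib_i^2/\langle w',b_i^2\rangle$, and the denominators are at least $1$.

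Next, for $0\preceq a'\preceq a$ and an integer $k\ge1$, we claim that
$$\operatorname{tr}(a')^{k+1}\le\langle a^k,a'\rangle. \tag{3.4}$$
Write $a'=\sum_i\beta_ic_i$. The inner products of $c_i$ with the members of a Jordan frame of $a$ are nonnegative and sum to $1$. Jensen's inequality gives $\langle c_i,a^k\rangle\ge\langle c_i,a\rangle^k\ge\beta_i^k$. Multiplying by $\beta_i$ and summing proves (3.4).

Now define
$$w_1=\frac mre,\qquad\sigma_k=\sigma(w_k),\qquad w_{k+1}=w_k+m\,\frac{\sigma_k^k}{\operatorname{tr}\sigma_k^k}.$$
By (3.3), $\operatorname{tr}\sigma_1=r$ and $\sigma_{k+1}\preceq\sigma_k$. Hence (3.4) yields
$$\operatorname{tr}\sigma_{k+1}^{k+1}\le\langle\sigma_k^k,\sigma_{k+1}\rangle\le\frac{\operatorname{tr}\sigma_k^k}m\langle w_{k+1},\sigma_{k+1}\rangle=\operatorname{tr}\sigma_k^k .$$
So $\operatorname{tr}\sigma_N^N\le r$, and therefore $\sigma_N\preceq2e$. Take $w=w_N$. The lower bound follows from (3.3), and the upper bound follows from $\operatorname{tr}w=mN$. □

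## 4 Analysis of the algorithm

In Subsections 4.1 and 4.2, $F$ is $L$-smooth and $(\rho,\xi)$-stable along lines. Let $y_\nu$ be the minimizer of $G_\nu$. We measure proximity by $E_\nu(y)=G_\nu(y)-G_\nu(y_\nu)$. Strong convexity gives
$$\frac\nu2|y-y_\nu|^2\le E_\nu(y)\le\frac1{2\nu}|\nabla G_\nu(y)|^2. \tag{4.1}$$

### 4.1 Decrease of the proximity in the inner iterations

**Lemma 4.1.** *If $\nu\ge\xi$ and $E_\nu(y)\le\nu\rho^2/2$, then a damped Newton step multiplies $E_\nu$ by at most $35/36$.*

*Proof.* Write $G=G_\nu$ and $Q(h)=G''(y)[h,h]$. Apply Definition 2.3 to the pairs $(y,th)$ and $(y+th,-th)$ for $0<t\le1$. Taylor's formula gives
$$\tfrac1{12}Q(h)\le G(y+h)-G(y)-(\nabla G(y),h)\le3Q(h),\qquad|h|\le\rho. \tag{4.2}$$
The Newton direction satisfies $Q(d)=-(\nabla G(y),d)$ and $Q(d)\ge\nu|d|^2$. By (4.1), $|y_\nu-y|\le\rho$. The left inequality in (4.2) then shows that
$$E_\nu(y)\le\max_h\big\{-(\nabla G(y),h)-\tfrac1{12}Q(h)\big\}=3Q(d).$$

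If $0<\alpha\le1/6$ and $\alpha|d|\le\rho$, the right inequality shows that the step $\alpha d$ decreases $G$ by at least $\alpha Q(d)/2$. If $|d|>6\rho$, the choice $\alpha=\rho/|d|$ would give a decrease of more than $3\nu\rho^2>E_\nu(y)$, which is impossible. So $\alpha=1/6$ is admissible, and the decrease is at least $Q(d)/12\ge E_\nu(y)/36$. □

**Lemma 4.2.** *Algorithm 2 returns $(y,\nu)$ with $\nu\ge\xi$ and*
$$|\nabla F(y)+\nu(y-z)|\le\frac\nu2|y-z|. \tag{4.3}$$
*If $\nu>\xi$, then $|y-z|\ge\rho/4$. The number of Newton steps is*
$$\mathcal O\Big(\log\Big(2+\frac L\xi+\frac{|\nabla F(z)|}{\xi\rho}\Big)\Big).$$

*Proof.* We first show that
$$E_\nu(y)\le\nu\rho^2/200 \tag{4.4}$$
holds whenever the condition of the first loop is tested. Initially this follows from (4.1) and the choice of $j$.

Suppose that (4.4) holds and the loop is entered. Then $|y-y_\nu|\le\rho/10$, so $|y_\nu-z|\le3\rho/5$. For every $u\in\mathcal M$,
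$$G_{\nu/2}(y)-G_{\nu/2}(u)\le E_\nu(y)-\frac\nu2|u-y_\nu|^2+\frac\nu4|u-z|^2\le E_\nu(y)+\frac\nu2|y_\nu-z|^2 .$$
Hence $E_{\nu/2}(y)\le0.185\,\nu\rho^2\le\frac12\cdot\frac\nu2\rho^2$. Lemma 4.1 applies, and $166$ steps restore (4.4), since $(35/36)^{166}<1/100$. The first loop is executed at most $j$ times.

The second loop does not increase $E_\nu$, so $y$ stays within $\rho/10$ of $y_\nu$. If $\nu>\xi$, the first loop ended with $|y-z|>\rho/2$. The output then satisfies $|y-z|\ge3\rho/10$.

It remains to bound the length of the second loop. Put $\Lambda=1+L/\xi$ and $\ell=|y_\nu-z|$. The function $G_\nu$ is $\Lambda\nu$-smooth. We claim that $E_\nu(y)\le\frac12\nu\Lambda^2\ell^2$ when the loop starts. If $j=0$, then $y=z$, and the claim follows from smoothness. If $j\ge1$, then $\nu\le2^{j-1}\xi$, so
$$\nu\rho<10|\nabla F(z)|=10|\nabla G_\nu(z)|\le10\Lambda\nu\ell,$$
and the claim follows from (4.4).

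By Lemma 4.1 and (4.1), after $\mathcal O(\log2\Lambda)$ steps we have $|y-y_\nu|\le\ell/(3\Lambda)$. Then $|\nabla G_\nu(y)|\le\nu\ell/3\le\frac\nu2|y-z|$, which is (4.3). □

### 4.2 Progress of the outer iterations

**Theorem 4.3.** *Let $F$ have a minimizer $x^*$ on $\mathcal M$, with value $F^*$. Suppose that $F(x^0)-F^*\le\Delta$, and that $|x-x^*|\le R$ whenever $F(x)-F^*\le2\Delta$. Let $T\ge1$, and let $F$ be $L$-smooth and $(RT^{-3/2},T^2\Delta/R^2)$-stable along lines. Then Algorithm 1 returns $x$ with $F(x)-F^*\le\Delta/2$ after*
$$\mathcal O\Big(T\log\Big(2+\frac{LR^2}\Delta\Big)\Big)$$
*Newton systems.*

*Proof.* Consider the potential
$$P=B\,(F(x)-F^*)+\tfrac12|v-x^*|^2,$$
whose initial value is at most $R^2$. In one outer iteration, put $g=\nabla F(y)$ and $B'=B+a$, and mark the new values by $+$. The point $x^+$ is a convex combination of $x$ and $y$. Using convexity twice,
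$$\begin{aligned}B^+(F(x^+)-F^*)-B(F(x)-F^*)&\le\gamma\big[B(F(y)-F(x))+a(F(y)-F^*)\big]\\&\le\gamma\big(g,\;B'(y-z)+a(v-x^*)\big).\end{aligned}$$
Also,
$$\tfrac12|v^+-x^*|^2-\tfrac12|v-x^*|^2=-\gamma a(g,v-x^*)+\tfrac12\gamma^2a^2|g|^2 .$$
Since $\gamma a^2=B'/\nu$, adding these relations and using (4.3) gives
$$P^+-P\le\frac{\gamma B'}{2\nu}\big(|g+\nu(y-z)|^2-\nu^2|y-z|^2\big)\le-\frac38\,\xi B'|y-z|^2. \tag{4.5}$$
Thus $P\le R^2$ throughout. At termination, $F(x)-F^*\le R^2/(4B_0)=\Delta/2$.

We count the outer iterations, using $\xi B_0=T^2/2$. If $\nu=\xi$, then $B$ increases by $a\ge\sqrt{B_0/\xi}=\sqrt2B_0/T$. There are at most $4T$ such iterations. If $\nu>\xi$, then $|y-z|\ge\rho/4$. By (4.5), $P$ then decreases by at least
$$\frac38\cdot\frac{T^2}2\cdot\frac{R^2}{16T^3}=\frac{3R^2}{256T}.$$
There are at most $86T$ such iterations.

Finally, $P\le R^2$ and $B\ge B_0$ imply $F(x)-F^*\le2\Delta$ and $|v-x^*|\le\sqrt2R$. Hence $|z-x^*|\le\sqrt2R$ and $|\nabla F(z)|\le\sqrt2LR$. By Lemma 4.2, each outer iteration uses $\mathcal O(\log(2+LR^2/\Delta))$ Newton steps. □

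### 4.3 Iteration complexity

Let $\operatorname{opt}_p$ be the optimal value of $(N_p)$. We always start from the solution of $(N_2)$, which costs one Newton system. If this solution is $0$, there is nothing more to do, so we assume that $0\notin\mathcal M$. All implied constants below are absolute.

**Theorem 4.4.** *For $0<\epsilon<1$, a point $x\in\mathcal M$ with $\|x\|_\infty\le(1+\epsilon)\operatorname{opt}_\infty$ can be computed with*
$$\mathcal O\Big(\min\{r,m\}^{1/3}\,\epsilon^{-2/3}\log^3\frac{2r}\epsilon\Big)$$
*Newton systems.*

*Proof.* Use the Frobenius norm or the norm of Lemma 3.5, whichever gives the smaller distortion. Then
$$\|h\|_\infty\le|h|\le\omega\|h\|_\infty\ \text{ on }\mathcal L,\qquad\omega^2=\min\{r,\,2m\lceil\log_22r\rceil\}.$$

We describe a *round* with starting point $x^0$ and parameter $\theta\in(0,1)$. Put $\beta=\|x^0\|_\infty$, $\mu=\theta\beta/(2\log2r)$ and $F=\Phi_\mu$. By (3.1), $0\le F^*\le F(x^0)\le2\beta$. If $\Delta\le2\beta$, every $x$ with $F(x)-F^*\le2\Delta$ has $\|x\|_\infty\le6\beta$. By Lemma 3.1, Theorem 4.3 applies with
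$$R=12\omega\beta,\qquad L=\frac1\mu,\qquad T=\Big(\frac{2R}\mu\Big)^{2/3}=\Big(\frac{48\,\omega\log2r}\theta\Big)^{2/3}.$$
Run Algorithm 1 successively with $\Delta=2\beta,\beta,\dots$, until the gap bound is at most $\theta\beta/2$. By (3.1), the result satisfies
$$\|x\|_\infty\le\operatorname{opt}_\infty+\theta\beta .$$
In each run $LR^2/\Delta=\mathcal O(r\theta^{-2}\log2r)$, so the round costs $\mathcal O\big(T\log\frac2\theta\log\frac{2r}\theta\big)$ Newton systems.

The solution of $(N_2)$ has $\beta\le\sqrt r\operatorname{opt}_\infty$. Perform rounds with $\theta=1/4$, and accept the new point as long as its norm is at most $\beta/2$. After $\mathcal O(\log2r)$ rounds a point is rejected. Then $\beta/2<\operatorname{opt}_\infty+\beta/4$, that is, $\beta<4\operatorname{opt}_\infty$. A last round with $\theta=\epsilon/4$ gives the required point. The bound follows because $(\omega\log2r)^{2/3}=\mathcal O(\min\{r,m\}^{1/3}\log2r)$. □

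**Theorem 4.5.** *For $2\le p<\infty$ and $0<\epsilon\le1$, a point $x\in\mathcal M$ with $\|x\|_p^p\le(1+\epsilon)\operatorname{opt}_p^p$ can be computed with*
$$\mathcal O\Big(p^{2/3}\,r^{\frac{p-2}{3p-2}}\log^2\frac{pr}\epsilon\Big)$$
*Newton systems.*

*Proof.* Suppose first that we have $x^0\in\mathcal M$ with
$$\|x^0\|_p^p\le4r\operatorname{opt}_p^p. \tag{4.6}$$
Scale the problem so that $\|x^0\|_p^p=1/3$. Take $F=\Psi_p$ and the Frobenius norm. Then $F^*=\operatorname{opt}_p^p\in[\frac1{12r},\frac13]$.

Let $\Delta\le1/3$. On the set where $F-F^*\le2\Delta$ we have $F\le1$, so $F=\|\cdot\|_p^p$ there. Since $(x+x^*)/2\in\mathcal M$, inequality (2.3) gives $\|(x-x^*)/2\|_p^p\le\Delta$ on this set. By (2.1), we may take
$$R=2r^{\frac12-\frac1p}\Delta^{\frac1p}.$$
Choose
$$T=T_p:=\big(12p\,r^{\frac12-\frac1p}\big)^{\frac{2p}{3p-2}}=\mathcal O\big(p^{2/3}r^{\frac{p-2}{3p-2}}\big).$$
With $\rho=RT^{-3/2}$ and $\xi=T^2\Delta/R^2$, we get
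$$\frac{\xi}{p^2(6p\rho)^{p-2}}\ge\frac{T^{(3p-2)/2}\Delta}{(6pR)^p}=1 .$$
By Corollary 3.3, Theorem 4.3 applies, and $LR^2/\Delta\le4p^2r/\Delta$. Starting from $\Delta=1/3$, after $\lceil\log_2(4r/\epsilon)\rceil$ runs the gap is at most $\epsilon/(12r)\le\epsilon F^*$. This costs $\mathcal O(T_p\log^2\frac{pr}\epsilon)$ Newton systems.

To obtain (4.6), use the exponents $p_0,2p_0,4p_0,\dots,p$, where $2\le p_0<4$. By (2.1), the solution of $(N_2)$ satisfies (4.6) for $p_0$. For each exponent $t<p$ in the list, apply the procedure above with accuracy $1$. Its output satisfies
$$\|x\|_{2t}^{2t}\le\|x\|_t^{2t}\le4\operatorname{opt}_t^{2t}\le4r\operatorname{opt}_{2t}^{2t},$$
which is (4.6) for $2t$. The exponent $\frac{t-2}{3t-2}$ increases with $t$, and the numbers $t^{2/3}$ form a geometric progression. So the total cost has the stated order. □

**Theorem 4.6.** *Let $1\le p<2$ and $0<\epsilon<1$. A point $x\in\mathcal M$ with $\|x\|_p\le(1+\epsilon)\operatorname{opt}_p$ can be computed with the following number of Newton systems:*

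(i) $\mathcal O\big(q^{2/3}r^{\frac{q-2}{3q-2}}\log^2\frac{qr}\epsilon\big)$ *if $p>1$, where $q=\frac p{p-1}$;*

(ii) $\mathcal O\big(r^{1/3}\epsilon^{-2/3}\log^3\frac{2r}\epsilon\big)$ *if $p=1$.*

*Proof.* For (i), consider the affine set
$$\mathcal M^\circ=\{s\in\mathcal L^\perp:\langle c,s\rangle=1\},$$
whose direction space is $\mathcal N=(\mathcal L+\mathbb Rc)^\perp$. Apply Theorem 4.5 to $\mathcal M^\circ$, with exponent $q$ and accuracy $\eta=\epsilon^2/(100r)$. If $\mathcal M^\circ$ is a single point, take that point. Let $s=\sum_i\lambda_ic_i$ be the result, and rescale the problem so that $\|s\|_q=1$. Since $\langle x,s\rangle=1$ on $\mathcal M$, Hölder's inequality gives $\operatorname{opt}_p\ge1$.

Put $u=\sum_i\operatorname{sign}(\lambda_i)|\lambda_i|^{q-1}c_i$. Then $\|u\|_p=\langle u,s\rangle=1$. Let $u'$ be the orthogonal projection of $u$ onto $\mathcal N$. If $u'\ne0$, consider the function
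$$t\mapsto\big\|s-tu'/\|u'\|\big\|_q^q,\qquad0\le t\le1/q .$$
Its derivative at $0$ is $-q\|u'\|$. By (2.2), its second derivative is at most $q^2(1+1/q)^{q-2}\le3q^2$. By the near-optimality of $s$, it decreases by at most $\eta$. Taking $t=\sqrt\eta/q$ gives $\|u'\|\le\frac52\sqrt\eta$. Thus in all cases $\|u'\|_p\le\sqrt r\,\|u'\|\le\epsilon/4$.

We have $u-u'\in\tau c+\mathcal L$ for some $\tau$. Pairing with $s$ gives $\tau=1-\langle u',s\rangle\ge1-\epsilon/4$. Hence $x=(u-u')/\tau$ lies in $\mathcal M$, and
$$\|x\|_p\le\frac{1+\epsilon/4}{1-\epsilon/4}\le(1+\epsilon)\operatorname{opt}_p .$$

For (ii), apply (i) with $q=3\epsilon^{-1}\log2r>2$ and accuracy $\epsilon/3$. By (2.1),
$$\|x\|_1\le r^{1/q}(1+\epsilon/3)\operatorname{opt}_1\le\exp(2\epsilon/3)\operatorname{opt}_1\le(1+\epsilon)\operatorname{opt}_1 .\qquad\square$$

**Remark 4.7.** These theorems also cover singular values of real $n_1\times n_2$ matrices, with $r=n_1+n_2$. One replaces $X$ by the symmetric matrix with off-diagonal blocks $X$ and $X^T$ and zero diagonal blocks. This multiplies the Schatten $p$-norm by $2^{1/p}$.

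## 5 Application to general SCO problems

Let $A:\mathcal J\to\mathbb R^k$ be linear and surjective, and consider
$$(P)\quad\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad(D)\quad\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}.$$
The infeasible IPMs of [26, 13] assume a known bound $\zeta$ on an optimal pair. They start from $(\zeta e,0,\zeta e)$, where the gap $\langle x,s\rangle$ equals $r\zeta^2$, and they reduce both residuals and the gap at the same rate. We obtain a point of the same kind.

**Theorem 5.1.** *Suppose that $(P)$ and $(D)$ have optimal solutions with $\langle x^*,s^*\rangle=0$ and $\|x^*\|_\infty,\|s^*\|_\infty\le\zeta$, where $\zeta>0$ is known. Let $0<\epsilon<1$. With $\mathcal O\big(r^{1/3}\epsilon^{-2/3}\log^3\frac{2r}\epsilon\big)$ Newton systems, one can compute $(\hat x,\hat y,\hat s)$ such that $\hat x,\hat s\succeq\frac{\epsilon\zeta}2e$ and*
$$b-A\hat x=\epsilon(b-\zeta Ae),\qquad c-A^T\hat y-\hat s=\epsilon(c-\zeta e),\qquad\langle\hat x,\hat s\rangle\le2\epsilon r\zeta^2 .$$

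*Proof.* Work in the EJA $\mathcal J\times\mathcal J$, of rank $2r$. Let $\mathcal M$ be the affine set of pairs $(x,s)$ such that, for some $y$,
$$Ax=b,\qquad A^Ty+s=c,\qquad\langle c,x\rangle=b^Ty .$$
On $\mathcal M$ we have $\langle x,s\rangle=0$. The pair $(x^*,s^*)$ belongs to $\mathcal M$, and its spectral distance from $\frac\zeta2(e,e)$ is at most $\zeta/2$.

Apply Theorem 4.4 to $\mathcal M-\frac\zeta2(e,e)$. It gives $(x,s)\in\mathcal M$, with multiplier $y$, whose eigenvalues all lie in $[-\frac{\epsilon\zeta}2,(1+\frac\epsilon2)\zeta]$. Put
$$(\hat x,\hat y,\hat s)=(1-\epsilon)(x,y,s)+\epsilon(\zeta e,0,\zeta e).$$
The residual equations hold by linearity, and the eigenvalues of $\hat x$ and $\hat s$ are at least $\epsilon\zeta/2$. Finally,
$$\langle\hat x,\hat s\rangle=(1-\epsilon)\epsilon\zeta\operatorname{tr}(x+s)+\epsilon^2r\zeta^2\le\epsilon(2-\epsilon^2)r\zeta^2 .\qquad\square$$

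### 5.1 Comments

The bound in Theorem 5.1 is $o(\sqrt r)$ when $\epsilon\ge r^{-\gamma}$ for a fixed $\gamma<1/4$. For general SCO problems at high accuracy, the bound for IPMs remains better. The same is true for the spectral and nuclear norms. For each fixed $1<p<\infty$, however, Theorems 4.5 and 4.6 stay below $r^{1/3}$ for large $r$, even when $\epsilon$ is any fixed negative power of $r$.

All our bounds count Newton systems. We have not optimized the constants, and we make no claim about arithmetic running time or numerical performance.

## 6 Conclusions and remarks

We have shown that Schatten norm minimization in any EJA needs about $r^{1/3}$ Newton systems or fewer. This holds at high accuracy for fixed $1<p<\infty$, and at fixed accuracy for $p=1$ and $p=\infty$. At fixed accuracy it also holds for every SCO problem with a known bound on a complementary optimal pair. Full Hessian stability is lost in passing from vectors to matrices, but the hyperbolic cosine and power KFs remain stable along lines, and that is enough for acceleration.

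Two questions remain. The first is whether $r$ can be replaced by $\min\{r,m\}$ in Theorem 4.5, as it can for vectors [17]. The second is whether the exponent $1/3$ can be kept for general SCO with only a logarithmic dependence on $1/\epsilon$.
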